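\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Optimal Error Bounds for Simulating Nonlinear Non-Autonomous Dynamical Systems with Deep Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Deep Operator Network (DeepONet) trained on the local solution operator of a control system can be applied recursively to simulate long trajectories. We determine how accurate a simulation built on such a network can be. Suppose the network has uniform error $\varepsilon$ for polynomial inputs encoded by $m$ sensors per step, the vector field has H\"older smoothness $r\ge1$, and the input has smoothness $s\ge0$. With $\nu=\min\{s,m\}$, the cumulative error bounds of Lin, Moya and Zhang and of Qin et al.\ give at best $\varepsilon^{\nu/(\nu+1)}$. We show that the same network can deliver the error $O(\varepsilon^{r\sigma/(r\sigma+1)})$, where $\sigma=\max\{1,\nu\}$ for general systems and $\sigma=\nu+1$ for control-affine systems. The bound is uniform in time for contracting dynamics. We then prove that no scheme has a better exponent, assuming at least two states in the control-affine case. The two bounds match up to a constant if $s\ge m$, or if there are at least two inputs and three states. They always match up to a logarithmic factor.
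\end{abstract}

\section{Introduction}\label{sec:intro}

Control design and uncertainty quantification call for many simulations of one system under different inputs. When the equations are unknown or expensive, a common remedy is to train a network on short trajectories and to chain its predictions. Training controls the error of a single step, but the user needs the error of a whole trajectory, driven by an input that the network cannot represent exactly.

One line of work learns the vector field and integrates it \cite{brunton,nayak}. For control-affine systems, data from a few constant inputs already determine a model for all inputs \cite{peitz,nuske}. A learned short-time map can also be converted into a vector field by a difference quotient \cite{peitz,li}. Optimal error bounds are known when the information consists of noisy values of the vector field itself; see, e.g., \cite{bochacik}.

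A second line of work learns the map from one state to the next. Qin, Chen, Jakeman and Xiu \cite{qin} replaced the input on each step by a polynomial, learned the resulting map, and bounded the cumulative error.

\textit{Operator learning} \cite{chen,lu} provides architectures for such maps. Approximation and generalization estimates for these architectures are given in \cite{lanthaler,cky,zenner}. Lin, Moya and Zhang \cite{lmz} trained a DeepONet on the local solution operator for a whole range of step sizes and applied it recursively. On a fixed time interval, their main estimate \cite[Theorem 2.4]{lmz} and that of \cite[Theorem 3.5]{qin} both amount to
\begin{equation}\label{eq:old}
\text{error}\ \lesssim\ \kappa_\infty+\varepsilon/h .
\end{equation}
Here $\varepsilon$ is the network error, $h$ the step size, and $\kappa_\infty$ the largest error made in encoding the input. (In \cite{lmz}, $\varepsilon$ is assumed to be at most of order $h\kappa_\infty$.) The Runge--Kutta estimate \cite[Theorem 3.2]{lmz} keeps the term $\kappa_\infty$, and its proof treats the time derivative of the network as the exact vector field.

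With $m$ sensors and an input of smoothness $s$, the term $\kappa_\infty$ is of order $h^\nu$, where $\nu=\min\{s,m\}$. The best step size in \eqref{eq:old} therefore gives $\varepsilon^{\nu/(\nu+1)}$. With one sensor, as in the control experiments of \cite{lmz}, this guarantees at most half of the network's correct digits, however smooth the system is.

We have two objectives.
\begin{enumerate}
\item \textit{Better simulation:} to obtain a smaller cumulative error from the same network, with no retraining and no assumption on its derivatives.
\item \textit{Optimality:} to find the smallest error that any scheme can guarantee.
\end{enumerate}
Both answers are expressed by the exponent
\begin{equation}\label{eq:alpha}
\alpha=\frac{r\sigma}{r\sigma+1},\qquad
\sigma=\begin{cases}\max\{1,\nu\}&\text{for general systems},\\ \nu+1&\text{for control-affine systems},\end{cases}
\end{equation}
where $r$ is the smoothness of the vector field. Our contributions are the following.
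\begin{enumerate}
\item We construct a variation-of-constants scheme in which the encoding error enters to the power $r$ (Theorem~\ref{thm:partition}). For control-affine systems, $\kappa_\infty$ in \eqref{eq:old} becomes $(h\kappa_\infty)^r$. This is a gain already in the Lipschitz case $r=1$ of \cite{lmz}.
\item We obtain the cumulative error $O(\varepsilon^\alpha)$ for all $r\ge1$, $s\ge0$ and $m\ge1$ (Theorem~\ref{thm:upper}). Thus $\alpha\to1$ as $r\to\infty$. By contrast, no tuning of the plain recursion gets past the exponent $2m/(2m+1)$ (Lemma~\ref{lem:barrier}).
\item We prove that the exponent $\alpha$ is optimal among all schemes, even those with unlimited access to the network and the input (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:scheme} gives the scheme and its error bounds, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:discussion} discusses the results and their limits, and Section~\ref{sec:conclusion} concludes.

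\section{Problem Formulation}\label{sec:problem}

The system to be simulated is
\begin{equation}\label{eq:system}
\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0,\qquad t\in[0,T],
\end{equation}
with state in $\R^d$, a known input $u$ with values in $\R^p$, and an unknown vector field $f$. It is \textit{control-affine} if $f(x,v)=G_0(x)+G(x)v$.

\textit{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbf e_i$ for the coordinate vectors, and $|E|$ for Lebesgue measure. For $a>0$ and $i=\lceil a\rceil-1$, let $[g]_a$ be the H\"older constant of $D^ig$ with exponent $a-i$, and let
\[
\|g\|_{\HH^a}=\max_{j\le i}\sup\|D^jg\|+[g]_a .
\]
Thus $\HH^1$ consists of the bounded Lipschitz functions. We let $\HH^0$ be the bounded Borel functions with the supremum norm. On a convex domain, treating distances below and above $\ell$ separately gives
\begin{equation}\label{eq:holder}
\sup\|D^jg\|\le B\ell^{a-j}\ \text{ for } j=i,\,i+1\quad\Longrightarrow\quad[g]_a\le2B .
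\end{equation}

\subsection{The Learned Local Solution Operator}

Let $\Pi_m$ denote the vector-valued polynomials in $t$ of degree less than $m$. Such a polynomial is determined by its values at $m$ sensors, so $m$ corresponds to $n_s$ in \cite{lmz}. The \textit{local solution operator} $\F(y,P)(t)$ is the state reached at time $t$ from $y$ under the input $P\in\Pi_m$. A DeepONet $\F_\theta(y,P)(t)$ approximates it by a finite sum of products of branch functions of $(y,P)$ and trunk functions of $t$.

\textit{Assumptions.} Fix $r\ge1$, $K\ge1$, $H>0$, a set $\X\subset\R^d$, and a closed convex set $\U\subset\{v\in\R^p:\|v\|\le K\}$. Let $\varepsilon>0$.
\begin{itemize}
\item[(A1)] $\|f\|_{\HH^r(\R^d\times\U)}\le K$.
\item[(A2)] $\F_\theta$ is continuous, and $\|\F_\theta(y,P)(t)-\F(y,P)(t)\|\le\varepsilon$ whenever $y\in\X$, $0\le t\le H$, $P\in\Pi_m$ and $P([0,t])\subset\U$.
\item[(A3)] The input $u$ is Borel. For every $t\in[0,T]$, the closed unit balls around $x(t)$ and $u(t)$ lie in $\X$ and $\U$, respectively.
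\item[(A4)] There is $\mu\in[-K,K]$ with the following property. If two solutions $X,Y$ for the input $u$ are within distance $1$ of $x(t')$ at time $t'$, then
\[
\|X(t)-Y(t)\|\le Ke^{\mu(t-t')}\|X(t')-Y(t')\|,\qquad t'\le t\le T .
\]
\end{itemize}
Assumption (A2) is the hypothesis of a well-trained network from \cite{lmz,qin}, imposed for all step sizes up to $H$, as in the training of \cite{lmz}. Assumption (A3) keeps the trajectory inside the training region. If the trajectories involved stay in a bounded set, a field of local smoothness $r$ can be cut off to satisfy (A1). Assumption (A4) follows from (A1) with $\mu=K$, and it holds with $\mu<0$ for contracting dynamics.

Throughout, $k=\lceil r\rceil-1$. The letters $c$ and $C$, with or without indices, denote positive constants depending only on $d,p,m,r,s,K,H$. They do not depend on $\varepsilon$, $T$ or the partition.

\subsection{Predicting the Response by Plain Recursion}

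Take a partition $0=t_0<\dots<t_N=T$ with $h_n=t_{n+1}-t_n$, and polynomials $P_n\in\Pi_m$ with $P_n([0,h_n])\subset\U$. The scheme of \cite{lmz,qin} is
\begin{equation}\label{eq:plain}
\check x_0=x_0,\qquad \check x_{n+1}=\F_\theta(\check x_n,P_n)(h_n).
\end{equation}
One may hope to improve \eqref{eq:old} by choosing the partition and the $P_n$ well. The next lemma limits what this can achieve.

\begin{lemma}\label{lem:barrier}
There are a smooth system and a smooth input on $[0,1]$ such that, for every $\varepsilon>0$, some model satisfying (A2) gives $\|x(1)-\check x_N\|\ge c\,\varepsilon^{2m/(2m+1)}$ for all partitions and all choices of the $P_n$.
\end{lemma}

\begin{proof}
Take $f(x,v)=(1,(v-x_1^m)^2)$, cut off for large $|x_1|$, with $u(t)=t^m$ and $x_0=0$. Then $x(t)=(t,0)$. For the model $\F+\varepsilon\mathbf e_2$, step $n$ increases the second component by
\[
\varepsilon+\int_0^{h_n}\big(P_n(t)-(t_n+t)^m\big)^2dt\ \ge\ \varepsilon+ch_n^{2m+1}\ \ge\ c'\varepsilon^{2m/(2m+1)}h_n .
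\]
The first inequality follows by scaling, because $t^m\notin\Pi_m$. The second is the weighted arithmetic--geometric mean inequality. Now sum over $n$.
\end{proof}

\subsection{From Local Errors to the Cumulative Error}

In the schemes below, step $n$ starts from $y=\hat x(t_n)$ and returns $\hat x$ on all of $(t_n,t_{n+1}]$. We say that the step has \textit{local error at most $\eta_n$} if, whenever $\|y-x(t_n)\|\le1/4$, it is well defined and its output stays within $\eta_n$ of the exact solution $X$ with $X(t_n)=y$.

We will bound local errors by Gronwall's inequality in the following form. If $\xi$ is absolutely continuous and $\xi(t_n)=y$, then
\begin{equation}\label{eq:gronwall}
\sup_{[t_n,t_{n+1}]}\|\xi-X\|\le e^{Kh_n}\int_{t_n}^{t_{n+1}}\|\dot\xi-f(\xi,u)\|\,dt .
\end{equation}
The local errors are then summed by the classical telescoping argument \cite[Section II.3]{hnw}.

\begin{lemma}\label{lem:fan}
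Let $\hat x(0)=x_0$ and $h_n\le1/(8K)$, and let step $n$ have local error at most $\eta_n$. Put
\[
\mathcal E(t)=2K\sum_{j:\,t_j<t}e^{\mu(t-t_j)}\eta_j .
\]
If $\mathcal E\le1/4$ on $[0,T]$, then $\|x(t)-\hat x(t)\|\le\mathcal E(t)$ on $[0,T]$.
\end{lemma}

\begin{proof}
Since $e^{|\mu|h_j}\le2$, we have $\eta_j\le\mathcal E(t_{j+1})\le1/4$. Suppose the claim holds on $[0,t_n]$, and let $t\in(t_n,t_{n+1}]$. For $j\le n$, let $X_j$ be the exact solution with $X_j(t_j)=\hat x(t_j)$, so that $X_0=x$.

For $j<n$, the point $X_{j+1}(t_{j+1})$ is within $1/4$ of $x(t_{j+1})$ and within $\eta_j$ of $X_j(t_{j+1})$. Hence (A4) gives $\|X_{j+1}(t)-X_j(t)\|\le2Ke^{\mu(t-t_j)}\eta_j$. Also $\|\hat x(t)-X_n(t)\|\le\eta_n\le2Ke^{\mu(t-t_n)}\eta_n$. Adding these bounds completes the induction.
\end{proof}

\section{Variation-of-Constants DeepONet Prediction Scheme}\label{sec:scheme}

The plain recursion follows a single trajectory with polynomial input during each step. We instead let the true solution slide through the family of trajectories obtained by shifting the initial state and adding a constant to the input. This is the nonlinear variation of constants of Alekseev and Gr\"obner \cite[Section I.14]{hnw}. A related correction, driven by the residual of known equations, is applied to a physics-informed operator in \cite{lundqvist}.

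In our setting the derivatives of the family must be estimated from the network. Doing so on a stencil of radius $\rho$ amplifies the network error by $1/\rho$. However, the solution slides a distance of at most $\rho$, so the amplification cancels.

\textit{An auxiliary estimate of the vector field.} Let $\tau=\varepsilon^{1/(r+1)}$. Fix weights $a_j$ such that $\sum_{j=0}^{k+1}a_j\phi(j)=\phi'(0)$ for all polynomials $\phi$ of degree at most $k+1$. For a constant input $v$, form the difference quotient
\begin{equation}\label{eq:fhat}
\hat f(y,v)=\frac1\tau\sum_{j=0}^{k+1}a_j\,\F_\theta(y,v)(j\tau).
\end{equation}
For a control-affine system, let $\hat G(y)$ be the matrix with columns $\hat f(y,u(0)+\mathbf e_i)-\hat f(y,u(0))$.

\textit{One step.} We measure time from $t_n$ and write $y=\hat x(t_n)$, $h=h_n$, $P=P_n$ and $w(t)=u(t_n+t)-P(t)$. The scheme has two variants, each with its own encoding error $\kappa=\kappa_n$ and shift variable $\zeta\in\R^{d'}$.
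\begin{itemize}
\item The \textit{general variant} requires $u$ to be absolutely continuous. It uses
\[
\kappa=\|w(0)\|+\int_0^h\|\dot w\|\,dt,\qquad \zeta=(z,v),\qquad d'=d+p .
\]
\item The \textit{affine variant} requires $f$ to be control-affine. It uses
\[
\kappa=\int_0^h\|w\|\,dt,\qquad \zeta=z,\qquad d'=d,
\]
and $v=0$ in the formulas below.
\end{itemize}
Let $\mathcal Z$ be the set of points $\iota/(k+1)$, where $\iota\in\mathbb N_0^{d'}$ has coordinate sum at most $k$. It lies in the unit ball, and interpolation on $\mathcal Z$ by polynomials of total degree at most $k$ is uniquely solvable. Set
\[
\rho=\Lambda(\kappa+\varepsilon),
\]
where the constant $\Lambda\ge1$ is fixed in Lemma~\ref{lem:local}. For each $t\in[0,h]$, let $\hat g(t,\cdot)$ be the polynomial of degree at most $k$ with
\begin{equation}\label{eq:ghat}
\hat g(t,\zeta)=\F_\theta(y+z,P+v)(t)-y-z,\qquad\zeta\in\rho\mathcal Z .
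\end{equation}
The prediction is
\begin{equation}\label{eq:output}
\hat x(t)=y+z(t)+\hat g(t,\zeta(t)),
\end{equation}
where $z(0)=0$ and $z$ is any absolutely continuous solution of
\begin{align}
\big(I+\partial_z\hat g(t,\zeta)\big)\dot z&=-\partial_v\hat g(t,\zeta)\,\dot w, &\zeta(t)&=(z(t),w(t)) &&\text{(general)},\label{eq:corrG}\\
\big(I+\partial_z\hat g(t,\zeta)\big)\dot z&=\hat G(\hat x)\,w, &\zeta(t)&=z(t) &&\text{(affine)}.\label{eq:corrA}
\end{align}

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Require:} $x_0$, the input $u$, a partition, polynomials $P_n$, the network $\F_\theta$ and its accuracy $\varepsilon$.\;
set $\hat x(0)=x_0$\;
\For{$n=0,\dots,N-1$}{
set $y=\hat x(t_n)$ and $\rho=\Lambda(\kappa_n+\varepsilon)$\;
evaluate the network on the stencil $\rho\mathcal Z$ and form $\hat g$ by \eqref{eq:ghat}\;
solve \eqref{eq:corrG} or \eqref{eq:corrA}, and define $\hat x$ on $(t_n,t_{n+1}]$ by \eqref{eq:output}\;}
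\textbf{Return:} $\hat x$ on $[0,T]$.\;
\caption{Variation-of-Constants Scheme}\label{alg:voc}
\end{algorithm}

Algorithm~\ref{alg:voc} collects these steps. The network still receives only $m$ sensor values, while the correction reads the known input between the sensors. For $r=1$, the general variant has $\mathcal Z=\{0\}$ and $z\equiv0$, so it reduces to \eqref{eq:plain}.

\subsection{Error Bound for the Variation-of-Constants Scheme}

We assume (A1)--(A4). The first lemma is the standard balance between truncation and noise in numerical differentiation.

\begin{lemma}\label{lem:fhat}
If $(k+1)\tau\le H$, then $\|\hat f-f\|\le C\tau^r$ on $\X\times\U$. For a control-affine system, also $\|\hat G-G\|\le C\tau^r$ on $\X$.
\end{lemma}

\begin{proof}
The curve $\phi(t)=\F(y,v)(t)$ satisfies $\dot\phi=f(\phi,v)$. Repeated differentiation gives $\|\dot\phi\|_{\HH^r}\le C$. Hence $\phi$ differs from its Taylor polynomial of degree $k+1$ by at most $Ct^{r+1}$. Formula \eqref{eq:fhat} differentiates that polynomial exactly, so its error is at most $C(\tau^{r+1}+\varepsilon)/\tau=2C\tau^r$. The bound for $\hat G$ follows because $u(0)+\mathbf e_i\in\U$.
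\end{proof}

Next we compare $\hat g$ with its exact counterpart. On the closed ball $B_\rho\subset\R^{d'}$ of radius $\rho$ about $0$, put
\[
\Psi(t,\zeta)=\F(y+z,P+v)(t),\qquad g=\Psi-y-z,\qquad R=g-\hat g,\qquad\eta=\varepsilon+h\rho^r .
\]

\begin{lemma}\label{lem:interp}
Let $\|y-x(t_n)\|\le1/4$, $h\le\min\{1,H\}$ and $\rho\le1/4$. There is $C_1$, independent of $\Lambda$, such that for all $t\in[0,h]$ the following bounds hold on $B_\rho$:
\[
\|R(t,\cdot)\|\le C_1\eta,\qquad\Lip R(t,\cdot)\le C_1\eta/\rho,\qquad\|\partial_\zeta\hat g(t,\cdot)\|\le C_1(h+\varepsilon/\rho).
\]
\end{lemma}

\begin{proof}
For $\zeta\in B_\rho$ we have $y+z\in\X$. Also $P+v$ takes values in $\U$ on $[0,h]$; in the general variant this holds because it is within $\kappa+\rho\le1/2$ of $u$. So (A2) applies at every node.

The map $\Psi(t,\cdot)-y$ has norm at most $C$ in $\HH^r(B_\rho)$. This is the usual theorem on dependence on initial values and parameters. It follows from Gronwall's inequality, applied to the variational equations of order at most $k$ and to the difference of the $k$th one at two values of $\zeta$. Now
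\[
g(t,\zeta)=\int_0^tf\big(\Psi(t',\zeta),P(t')+v\big)\,dt' .
\]
Since $r\ge1$, the chain rule bounds the integrand in $\HH^r(B_\rho)$. Therefore $\|g(t,\cdot)\|_{\HH^r(B_\rho)}\le Ch$.

Fix $t$, and let $S$ be the Taylor polynomial of $g(t,\cdot)$ of degree $k$ at $0$. On $B_\rho$,
\[
\|g-S\|\le Ch\rho^r,\qquad\Lip(g-S)\le Ch\rho^{r-1}.
\]
By (A2), the polynomial $\hat g-S$ has norm at most $C\eta$ on $\rho\mathcal Z$. Rescale to the unit ball and use the equivalence of norms on polynomials of degree at most $k$. This gives $\|\hat g-S\|\le C\eta$ and $\Lip(\hat g-S)\le C\eta/\rho$ on $B_\rho$, and the first two claims follow. The third follows from $\Lip g\le Ch$ and $\eta/\rho\le\varepsilon/\rho+h$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\Lambda=\max\{5K,4C_1\}$. There is $c_0$ such that, if $\varepsilon,h,\kappa\le c_0$, a step of either variant has local error at most $C(\varepsilon+h\kappa^r)$.
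\end{lemma}

\begin{proof}
\textit{Existence.} For small $c_0$, Lemma~\ref{lem:interp} applies and gives $\|\partial_\zeta\hat g\|\le C_1h+1/4\le1/2$ on $B_\rho$. Hence $\|(I+\partial_z\hat g)^{-1}\|\le2$ there. As long as $\zeta\in B_\rho$, equation \eqref{eq:corrG} gives $\|\dot z\|\le\|\dot w\|$.

In the affine variant, $\|\hat x-y\|\le\rho+Kh+C_1\eta\le1/2$ for small $c_0$, so $\hat x\in\X$. Since $\|G\|\le K$, Lemma~\ref{lem:fhat} gives $\|\hat G(\hat x)\|\le2K$, and \eqref{eq:corrA} gives $\|\dot z\|\le4K\|w\|$. In both variants, therefore,
\begin{equation}\label{eq:length}
\|\zeta(0)\|+\int_0^t\|\dot\zeta\|\,dt'\le4K\kappa<\rho .
\end{equation}
Solved for $\dot z$, both equations have right-hand sides that are measurable in $t$, continuous in $z$ and integrably bounded. Carath\'eodory's theorem gives a solution. By \eqref{eq:length}, every solution stays in the interior of $B_\rho$ and extends to $[0,h]$.

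\textit{The defect.} Put $\xi(t)=\Psi(t,\zeta(t))$. Then $\xi(0)=y$ and
\begin{equation}\label{eq:close}
\|\xi(t)-\hat x(t)\|=\|R(t,\zeta(t))\|\le C_1\eta .
\end{equation}
The curve $\xi$ is absolutely continuous because $\Psi$ is jointly Lipschitz. Let $t$ be a point at which $\xi$ and $\zeta$ are differentiable. Write $\hat\Psi=y+z+\hat g$, $\zeta=\zeta(t)$ and $\zeta_\delta=\zeta(t+\delta)$. Then
\begin{align*}
\xi(t+\delta)-\xi(t)={}&\big[\Psi(t+\delta,\zeta_\delta)-\Psi(t,\zeta_\delta)\big]+\big[\hat\Psi(t,\zeta_\delta)-\hat\Psi(t,\zeta)\big]\\
&+\big[R(t,\zeta_\delta)-R(t,\zeta)\big].
\end{align*}
Divide by $\delta$ and let $\delta\to0$. The derivative $\partial_t\Psi=f(\Psi,P+v)$ is jointly continuous, and $\hat\Psi(t,\cdot)$ is a polynomial. With Lemma~\ref{lem:interp} for the last bracket, we obtain
\begin{equation}\label{eq:defect}
\big\|\dot\xi-f(\xi,P+v)-\partial_\zeta\hat\Psi\,\dot\zeta\big\|\le\frac{C_1\eta}{\rho}\|\dot\zeta\|\quad\text{for almost every }t.
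\end{equation}
By \eqref{eq:length}, the right-hand side has integral at most $C_1\eta$.

In the general variant, $P+v=u$, and \eqref{eq:corrG} says that $\partial_\zeta\hat\Psi\,\dot\zeta=0$. So $\int_0^h\|\dot\xi-f(\xi,u)\|\,dt\le C_1\eta$.

In the affine variant, $\partial_\zeta\hat\Psi\,\dot\zeta=\hat G(\hat x)w$ and $f(\xi,u)=f(\xi,P)+G(\xi)w$. Since $G$ is $2K$-Lipschitz, Lemma~\ref{lem:fhat} and \eqref{eq:close} give $\|\hat G(\hat x)-G(\xi)\|\le C(\tau^r+\eta)$. Hence
\[
\int_0^h\|\dot\xi-f(\xi,u)\|\,dt\le C\eta+C\tau^r\kappa .
\]
Here $\kappa\le2Kh$, because $u$ and $P$ take values in $\U$. Consequently
\[
\tau^r\kappa\le\tau^{r+1}+\kappa^{r+1}\le\varepsilon+2Kh\kappa^r .
\]

In both variants $\eta\le C(\varepsilon+h\kappa^r)$. The claim follows from \eqref{eq:gronwall} and \eqref{eq:close}.
\end{proof}

We may take $c_0\le1/(8K)$. Lemmas~\ref{lem:fan} and~\ref{lem:local} then give the cumulative error on an arbitrary partition.

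\begin{theorem}\label{thm:partition}
Assume (A1)--(A4), and let $\varepsilon,h_n,\kappa_n\le c_0$ for all $n$. Then either variant of Algorithm~\ref{alg:voc} satisfies
\[
\|x(t)-\hat x(t)\|\le C\sum_{n:\,t_n<t}e^{\mu(t-t_n)}\big(\varepsilon+h_n\kappa_n^{\,r}\big),\qquad t\in[0,T],
\]
provided the right-hand side is at most $1/4$ on $[0,T]$.
\end{theorem}

The scheme returns $\hat x$ at all times, so the partition can be chosen for accuracy alone. Doing so gives our main upper bound.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4) and $\|u\|_{\HH^s[0,T]}\le K$ with $s\ge0$. Define $\sigma$ and $\alpha$ by \eqref{eq:alpha}. For $\varepsilon\le c$, there is a scheme, whose only access to $f$ is through $\F_\theta$, such that
\begin{equation}\label{eq:main}
\|x(t)-\hat x(t)\|\le C\Big(\varepsilon+\varepsilon^{\alpha}\int_0^te^{\mu t'}dt'\Big),\qquad t\in[0,T],
\end{equation}
provided the right-hand side is at most $1/4$ at $t=T$. In particular, if $\mu<0$ and $\varepsilon$ is small, the error is at most $C\varepsilon^\alpha/|\mu|$ for every horizon $T$.
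\end{theorem}

\begin{proof}
Use steps of length $h=\varepsilon^{1/(r\sigma+1)}$, the last one possibly shorter. We first show that each step can be made with local error at most $C\varepsilon$.

Let $P_n$ be the Taylor polynomial of $u(t_n+\cdot)$ at $0$ of degree $\max\{\lceil\nu\rceil-1,0\}$. Then $P_n\in\Pi_m$, $w(0)=0$ and $\|w\|\le Ch^\nu$. If $\nu\ge1$, also $\|\dot w\|\le Ch^{\nu-1}$ almost everywhere. The values of $P_n$ lie in $\U$. For $\nu=0$ this holds because $P_n=u(t_n)$, and for $\nu>0$ it follows from (A3) once $h$ is small.

For a control-affine system, use the affine variant; then $\kappa_n\le Ch^{\nu+1}=Ch^\sigma$. For a general system with $s\ge1$, use the general variant; then $\kappa_n\le Ch^\nu=Ch^\sigma$. In both cases Lemma~\ref{lem:local} gives the local error $C(\varepsilon+h^{1+r\sigma})=2C\varepsilon$.

For a general system with $s<1$, we have $\sigma=1$ and $h=\tau$. In this case we solve $\dot{\hat x}=\hat f(\hat x,u)$ instead. The field $\hat f$ is continuous and bounded by $2K$ on $\X\times\U$, so a solution exists and stays in $\X$ during the step. By Lemma~\ref{lem:fhat} and \eqref{eq:gronwall}, the local error is at most $Ch\tau^r=C\varepsilon$.

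Finally, apply Lemma~\ref{lem:fan}, using $\varepsilon/h=\varepsilon^\alpha$ and
\[
\sum_{n:\,t_n<t}e^{\mu(t-t_n)}\le2+\frac2h\int_0^te^{\mu t'}dt'.\qedhere
\]
\end{proof}

\begin{remark}
\textit{Cost.} Forming $\hat g$ takes $\binom{d'+k}{k}$ output curves of the network per step, and the proof uses only their continuity and accuracy. For the polynomials in Theorem~\ref{thm:upper}, the exact curves have time derivatives bounded in $\HH^r$. Each network curve may therefore be replaced by its continuous piecewise interpolant of degree $k+1$ on a time grid of mesh at most $\tau$, which is still $C\varepsilon$-accurate. The general variant then needs $O(1+T/\tau)$ forward passes in total. In the same way, $\hat f$ and $\hat G$ may be interpolated from a grid of mesh $\tau$.
\end{remark}

\section{Lower Bound for All Prediction Schemes}\label{sec:lower}

We now construct two systems that one network describes equally well, but that respond differently to some input. Perturbing a vector field by a bump is a standard way to prove such bounds; see, e.g., \cite{kacewicz}. Our perturbation lives in a thin tube around a curve. The difficulty is that the network answers queries for \textit{every} polynomial input, over times much longer than the optimal step. So every polynomial must spend little total time in the tube.

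In this section, constants depend only on $d,p,m,r,s$ and, where indexed by it, on the order of a derivative.

\subsection{Curves That Polynomials Cannot Follow}

Let $M\ge1$ be an integer, $1\le\sigma\le M$ and $0<\lambda\le1/4$. For a smooth curve $W:\R\to\R^q$ and $Q\in\Pi_M$, put
\[
E_Q=\{t\in[0,1]:\|W(t)-Q(t)\|\le\lambda\}.
\]
We call $W$, which may depend on $\lambda$, \textit{evasive with loss $L$} if
\begin{itemize}
\item[(E1)] $\|W\|_{\HH^\sigma}\le C$, and $\sup\|W^{(j)}\|\le C_j\lambda^{1-j}$ for all $j\ge1$;
\item[(E2)] $|E_Q|\le CL\lambda^{1/\sigma}$ for every $Q\in\Pi_M$.
\end{itemize}
We will use one elementary fact repeatedly. A compact set $E\subset\R$ of positive measure contains $n+1$ points with mutual distances at least $|E|/n$, for each $n\ge1$. Indeed, $t\mapsto|E\cap(-\infty,t]|$ is $1$-Lipschitz and maps $E$ onto $[0,|E|]$.

The first case is the classical sublevel set estimate; see \cite{ccw}.

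\begin{lemma}\label{lem:monomial}
If $\sigma=M$, then any fixed $W\in C_c^\infty(\R)$ equal to $t^M$ on $[0,1]$ is evasive with loss $1$.
\end{lemma}

\begin{proof}
Property (E1) is clear. If $|E_Q|>0$, choose $M+1$ points of $E_Q$ at mutual distances at least $|E_Q|/M$. The divided difference of $W-Q$ at these points equals $1$. By Lagrange's formula it is at most $(M+1)\lambda(M/|E_Q|)^M$. This gives (E2).
\end{proof}

For $\sigma<M$ the curve must oscillate at many scales. With two components this can be arranged without loss. There is an analogy with lattice walks, which can have boundedly many collinear points in $\mathbb Z^3$ but not in $\mathbb Z^2$ \cite{gerver}.

\begin{lemma}\label{lem:koch}
If $1\le\sigma<M$, there is an evasive curve in $\R^2$ with loss $1$.
\end{lemma}

\begin{proof}
We use the classical fact (see \cite{assouad}) that the standard parametrization $\gamma:[0,1]\to\R^2$ of the von Koch curve satisfies
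\[
c|t-t'|^\beta\le\|\gamma(t)-\gamma(t')\|\le C|t-t'|^\beta,\qquad\beta=\log3/\log4<1 .
\]
Extend $\gamma$ continuously by constants to $\R$. Let $\ell=\lambda^{1/\sigma}\ge\lambda$, let $\varphi_\ell$ be a standard mollifier of width $\ell$, and put $W=\lambda\ell^{-\beta}\,\gamma*\varphi_\ell$. The upper H\"older bound gives
\[
\|W-\lambda\ell^{-\beta}\gamma\|\le C\lambda,\qquad\|W^{(j)}\|\le C_j\lambda\ell^{-j}=C_j\ell^{\sigma-j}\quad(j\ge1).
\]
Since $\lambda\ell^{-\beta}\le1$, property (E1) follows, with the help of \eqref{eq:holder} when $\sigma>1$.

Fix $Q$ and put $\tilde Q=\ell^\beta Q/\lambda$. On $E_Q$ we have $\|\tilde Q-\gamma\|\le C\ell^\beta$. So there is a constant $A$ such that
\begin{equation}\label{eq:snow}
c|t-t'|^\beta\le\|\tilde Q(t)-\tilde Q(t')\|\le C|t-t'|^\beta\quad\text{for } t,t'\in E_Q\text{ with }|t-t'|\ge A\ell .
\end{equation}
Suppose that $|E_Q|\ge8^nA\ell$ for an integer $n\ge1$. It suffices to prove that $n\le C$.

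Choose a set $S_0\subset E_Q$ of $8^n+1$ points at mutual distances at least $A\ell$. Given $S_i$, divide its convex hull into eight equal intervals, and let $S_{i+1}$ be the part of $S_i$ in the most populated one. Then $\#S_i>8^{n-i}$, so $S_n$ has at least two points. Fix $t^*\in S_n$, and let $t^*+\delta_i$ be a point of $S_i$ farthest from $t^*$. Since $\frac12\operatorname{diam}S_i\le|\delta_i|\le\operatorname{diam}S_i$, we get
\[
A\ell\le|\delta_{i+1}|\le|\delta_i|/4,\qquad0\le i<n .
\]

Write $\tilde Q(t^*+\delta)-\tilde Q(t^*)=\sum_{j=1}^{M-1}b_j\delta^j$. By \eqref{eq:snow}, not all $b_j$ vanish. For two nonzero coefficients with $j\ne j'$, the ratio $\|b_j\delta_i^j\|/\|b_{j'}\delta_i^{j'}\|$ lies in $[1/(2M),2M]$ for at most $C$ indices $i$. Discard these indices for all such pairs.

At each remaining index, one term exceeds every other by the factor $2M$. The norm of the sum is then within a factor $2$ of the norm of that term. By \eqref{eq:snow},
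\[
c\le\|b_j\|\,|\delta_i|^{j-\beta}\le C\quad\text{for some }j .
\]
Because $j-\beta\ge1-\beta>0$, each $j$ accounts for at most $C$ indices. Hence $n\le C$.
\end{proof}

For a scalar curve we use a random construction. The moment estimate follows the local nondeterminism method of Berman \cite{berman}.

\begin{lemma}\label{lem:random}
If $1\le\sigma<M$, there is an evasive curve in $\R$ with loss $\log^3(1/\lambda)$.
\end{lemma}

\begin{proof}
Let $J=\lceil\sigma^{-1}\log_2(1/\lambda)\rceil$. Fix a smooth function $\psi$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. With independent coefficients $\omega_{jl}$, uniform on $[-1,1]$, put
\[
W(t)=\frac1J\sum_{j=1}^J2^{-j\sigma}\sum_{l=0}^{2^j}\omega_{jl}\,\psi(2^jt-l).
\]
The $i$th derivative of the $j$th summand is bounded by $C_i2^{j(i-\sigma)}$. By \eqref{eq:holder} and $2^J\le2/\lambda$, every realization satisfies (E1).

\textit{One polynomial.} Fix $Q$, and put
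\[
Y_Q=|\{t\in[0,1]:|W(t)-Q(t)|\le2\lambda\}|,\qquad\ell=4(2\lambda J)^{1/\sigma}\ge2^{2-J}.
\]
Consider points $0=\theta_0<\theta_1<\dots<\theta_n\le1$ with gaps $\delta_i=\theta_i-\theta_{i-1}$, and let $S=\{i:\delta_i\ge\ell\}$. For $i\in S$, let $j_i$ be the least $j\ge1$ with $2^{1-j}\le\delta_i$, and let $l_i=\lfloor2^{j_i}\theta_i\rfloor$. Then $j_i\le J$ and $2^{j_i}\le4/\delta_i$.

The function $\psi(2^{j_i}t-l_i)$ equals $1$ at $\theta_i$ and vanishes at all earlier points. In particular, the pairs $(j_i,l_i)$ are distinct. Condition on all the other coefficients. The map from $(\omega_{j_il_i})_{i\in S}$ to $(W(\theta_i))_{i\in S}$ is then affine and triangular, with diagonal entries $2^{-j_i\sigma}/J$. Therefore
\[
\mathbb P\big(|W(\theta_i)-Q(\theta_i)|\le2\lambda\text{ for }1\le i\le n\big)\le\prod_{i\in S}2\lambda J\,2^{j_i\sigma}\le\prod_{i=1}^n\min\{1,\ell/\delta_i\}.
\]
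Integrating over the ordered points gives $\mathbb E\,Y_Q^n\le n!\,B^n$, where
\[
B=\int_0^1\min\{1,\ell/\delta\}\,d\delta\le C\lambda^{1/\sigma}J^2 .
\]
Hence $\mathbb E\exp(Y_Q/(2B))\le2$.

\textit{All polynomials.} If $|E_Q|>\lambda$, then $E_Q$ contains $M$ points at mutual distances at least $\lambda/M$, and $|Q|\le C$ at these points. By Lagrange's formula, the coefficients of $Q$ are at most $C\lambda^{1-M}$ in absolute value. The polynomials with this coefficient bound have a deterministic $\lambda$-net $\mathcal N$, in the supremum norm on $[0,1]$, with $\#\mathcal N\le(C/\lambda)^{M^2}$.

Summing the exponential moments over $\mathcal N$ shows that some realization satisfies
\[
Y_{Q'}\le2B\log(2\#\mathcal N)\le C\lambda^{1/\sigma}J^3\quad\text{for all }Q'\in\mathcal N .
\]
For this realization and any $Q$, either $|E_Q|\le\lambda$ or $|E_Q|\le Y_{Q'}$ for some $Q'\in\mathcal N$. This proves (E2).
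\end{proof}

\subsection{Error Bound for an Arbitrary Scheme}

Consider either the general class or the control-affine class with $d\ge2$. Put $L_\varepsilon=1$ in each of the following cases:
\begin{itemize}
\item $s\ge m$;
\item the class is general, and $m=1$ or $p\ge2$;
\item the class is control-affine, $p\ge2$ and $d\ge3$.
\end{itemize}
Otherwise put $L_\varepsilon=\log^3(1/\varepsilon)$.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $s\ge0$, $m\ge1$ and $T=1$, and define $\alpha$ by \eqref{eq:alpha}. There are $K$, $c$ and closed balls $\X,\U$ with the following property. For every sufficiently small $\varepsilon$, there exist two vector fields $f_0,f_1$ in the class, an initial state $x_0$, an input with $\|u\|_{\HH^s}\le K$, and a single DeepONet $\F_\theta$ such that:
\begin{enumerate}
\item[(i)] (A1)--(A4) hold for both vector fields, for every $H>0$;
\item[(ii)] the two responses at time $1$ differ by at least $2c(\varepsilon/L_\varepsilon)^\alpha$.
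\end{enumerate}
Consequently, any prediction of $x(1)$ computed from $\F_\theta$, $x_0$ and $u$ has error at least $c(\varepsilon/L_\varepsilon)^\alpha$ for one of the two systems.
\end{theorem}

\begin{proof}
\textit{The perturbation.} Let $M=m$ in the general class and $M=m+1$ in the control-affine class, so that $1\le\sigma\le M$. We fix $\lambda$ at the end. Take an evasive curve $W:\R\to\R^q$ with loss $L$. It comes from Lemma~\ref{lem:monomial} if $\sigma=M$, from Lemma~\ref{lem:koch} in the remaining cases with $L_\varepsilon=1$, and from Lemma~\ref{lem:random} otherwise.

Let $\vartheta:\R\to[0,1]$ be smooth, supported in $[1/4,3/4]$, and equal to $1$ on $[1/3,2/3]$. Let $\chi:\R^q\to[0,1]$ be smooth, supported in the ball of radius $1/2$, and equal to $1$ on the ball of radius $1/4$. By (E1), we can fix $a\in(0,1/12]$, independent of $\lambda$, with $a\Lip W\le1/4$. Define
\[
b(x_1,z)=a\lambda^r\,\vartheta(x_1)\,\chi\Big(\frac{z-W(x_1)}{\lambda}\Big),\qquad(x_1,z)\in\R\times\R^q .
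\]
By (E1) and the chain rule, $\|D^jb\|\le C_j\lambda^{r-j}$ for all $j\ge0$. Hence $\|b\|_{\HH^r}\le C$ by \eqref{eq:holder}.

\textit{The two systems.} Let $\pi v$ denote the first $q$ components of $v$. In the general class, take
\[
f_0=\mathbf e_1,\qquad f_1=f_0+b(x_1,\pi v)\,\mathbf e_1,\qquad u=(W,0),\qquad x_0=0 .
\]
In the control-affine class, write $x=(x_1,x',x'')\in\R\times\R^q\times\R^{d-q-1}$ and take
\[
f_0=(1,\pi v,0),\qquad f_1=f_0+b(x_1,x')\,\mathbf e_1,\qquad u=(\dot W,0),\qquad x_0=(0,W(0),0).
\]
If $\sigma=M$, then $u$ is a fixed smooth function. If $\sigma<M$, then $\sigma=\max\{1,s\}$ or $\sigma=s+1$, according to the class, and (E1) applies. So $\|u\|_{\HH^s}\le C$ in all cases. Thus (A1), (A3) and (A4) hold, with $\mu=K$, for suitable $\X$, $\U$ and $K$ independent of $\lambda$.

For any initial state $y$ and any input, the solutions of the two systems differ only in the first component. For $f_1$ this component is
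\[
x_1(t)=y_1+t+\Delta(t),
\]
where $\Delta(t)$ is the integral of $b$ along the solution. Since $\dot x_1\ge1$, the component $x_1$ spends time at most $1/2$ in the support of $\vartheta$. Hence $0\le\Delta\le a\lambda^r\le a\lambda$, and
\begin{equation}\label{eq:drift}
\|W(x_1(t))-W(y_1+t)\|\le\lambda/4 .
\end{equation}

\textit{Polynomial inputs.} Under an input $P\in\Pi_m$, the second argument of $b$ is a polynomial $Q\in\Pi_M$. Suppose that $b\ne0$ at time $t$. Then $y_1+t\in[0,1]$, and \eqref{eq:drift} gives $\|Q(t)-W(y_1+t)\|\le\lambda$. Applying (E2) to $Q(\cdot-y_1)$, we obtain
\begin{equation}\label{eq:small}
\Delta(t)\le CL\lambda^{r+1/\sigma}\quad\text{for all } y\in\R^d,\ P\in\Pi_m,\ t\ge0 .
\end{equation}

\textit{The input $u$.} Starting from $x_0$ under $u$, the second argument of $b$ is $W(t)$. By \eqref{eq:drift}, the factor $\chi$ equals $1$ at all times. The factor $\vartheta$ equals $1$ for $t\in[1/3,1/2]$. Therefore
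\begin{equation}\label{eq:large}
\Delta(1)\ge a\lambda^r/6 .
\end{equation}

\textit{Choice of $\lambda$.} Let $\lambda=(c_1\varepsilon/L_\varepsilon)^{\sigma/(r\sigma+1)}$. For small $\varepsilon$ we have $\varepsilon^2\le\lambda\le1/4$, and so $L\le8L_\varepsilon$. If $c_1$ is small enough, the right-hand side of \eqref{eq:small} is at most $\varepsilon/2$.

Let $\F_\theta$ be the exact local solution operator of $f_0$. It is a DeepONet with affine branch functions and trunk functions $1,t,\dots,t^m$. By \eqref{eq:small}, it satisfies (A2) for both systems, as does any network within $\varepsilon/2$ of it. Since $\lambda^r=(c_1\varepsilon/L_\varepsilon)^\alpha$, estimate \eqref{eq:large} gives (ii). The last assertion follows from the triangle inequality.
\end{proof}

\section{Discussion}\label{sec:discussion}

The exponent $\alpha$ is strictly larger than the exponent $\nu/(\nu+1)$ given by \eqref{eq:old}, with one exception. The exception is the general class with $r=1$ and $s\ge1$, where Theorem~\ref{thm:lower} shows that the earlier exponent was already optimal. Table~\ref{tab:rates} lists some values. The predator-prey, pendulum and cart-pole systems of \cite{lmz} are smooth and control-affine, so its second row applies to them.

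\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|ccc|}
\hline
class & sensors & bound \eqref{eq:old} & $r=1$ & $r=2$ & $r=4$\\
\hline\hline
general & $1$ & $1/2$ & $1/2$ & $2/3$ & $4/5$\\
control-affine & $1$ & $1/2$ & $2/3$ & $4/5$ & $8/9$\\
general & $3$ & $3/4$ & $3/4$ & $6/7$ & $12/13$\\
control-affine & $3$ & $3/4$ & $4/5$ & $8/9$ & $16/17$\\
\hline
\end{tabular}
\caption{Exponent of $\varepsilon$ in the cumulative error when $s\ge m$. The last three columns give $\alpha$. In these cases our upper and lower bounds agree up to a constant.}
\label{tab:rates}
\end{table}

Recovering the vector field and integrating it gives the bound $\varepsilon^{r/(r+1)}$, by Lemma~\ref{lem:fhat}. Our results show that this exponent is optimal exactly when $\sigma=1$. The use of stability to obtain bounds for all times is well known; see, e.g., \cite{hanson}. The new part of \eqref{eq:main} is its dependence on $\varepsilon$.

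Some questions remain open. When $L_\varepsilon\ne1$, we determine the exponent but not the exact logarithmic factor. The lower bound does not cover control-affine systems with a single state. Like \cite{lmz,qin}, we assume uniform accuracy of the network, whereas training controls a mean-square loss. Finally, the scheme needs a priori values of $\varepsilon$, $r$ and $K$, and we have not tested it numerically.

\section{Conclusion}\label{sec:conclusion}

We studied how much accuracy survives when a learned local solution operator is used to simulate a system with a time-dependent input. Correcting the predictions with nearby evaluations of the same network yields the error $O(\varepsilon^{r\sigma/(r\sigma+1)})$, uniformly in time for contracting systems. Perturbations concentrated near curves that no polynomial can follow show that this exponent cannot be improved.

\begin{thebibliography}{99}

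\bibitem{assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, \textit{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{berman} S. M. Berman, Local nondeterminism and local times of Gaussian processes, \textit{Indiana Univ. Math. J.} 23 (1973), 69--94.

\bibitem{bochacik} T. Bochacik, M. Go\'cwin, P. M. Morkisz, P. Przyby{\l}owicz, Randomized Runge--Kutta method: stability and convergence under inexact information, arXiv:2006.12131.

\bibitem{brunton} S. L. Brunton, J. L. Proctor, J. N. Kutz, Sparse identification of nonlinear dynamics with control (SINDYc), \textit{IFAC-PapersOnLine} 49 (2016), 710--715.

\bibitem{ccw} A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, \textit{J. Amer. Math. Soc.} 12 (1999), 981--1015.

\bibitem{cky} K. Chen, M. Krishnan, H. Yang, Error analysis for learning the time-stepping operator of evolutionary PDEs, arXiv:2509.04256.

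\bibitem{chen} T. Chen, H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, \textit{IEEE Trans. Neural Netw.} 6 (1995), 911--917.

\bibitem{gerver} J. L. Gerver, L. T. Ramsey, On certain sequences of lattice points, \textit{Pacific J. Math.} 83 (1979), 357--363.

\bibitem{hnw} E. Hairer, S. P. N{\o}rsett, G. Wanner, \textit{Solving Ordinary Differential Equations I}, 2nd ed., Springer, 1993.

\bibitem{hanson} J. Hanson, M. Raginsky, Universal simulation of stable dynamical systems by recurrent neural nets, \textit{Learning for Dynamics and Control}, PMLR 120, 2020.

\bibitem{kacewicz} B. Kacewicz, Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information, arXiv:1709.09951.

\bibitem{lanthaler} S. Lanthaler, S. Mishra, G. E. Karniadakis, Error estimates for DeepONets: a deep learning framework in infinite dimensions, arXiv:2102.09618.

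\bibitem{li} W. Li, D. Sanz-Alonso, Continuous data assimilation with learned surrogate dynamics, arXiv:2606.00480.

\bibitem{lmz} G. Lin, C. Moya, Z. Zhang, Learning the dynamical response of nonlinear non-autonomous dynamical systems with deep operator learning neural networks, arXiv:2206.06536.

\bibitem{lu} L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, \textit{Nat. Mach. Intell.} 3 (2021), 218--229.

\bibitem{lundqvist} O. Lundqvist, F. Oliveira, Error-corrected physics-informed neural operator for optimal control of unmanned aerial vehicles under uncertainty, arXiv:2611.27272.

\bibitem{nayak} D. Nayak, S. Goswami, TI-DeepONet: learnable time integration for stable long-term extrapolation, arXiv:2505.17341.

\bibitem{nuske} F. N\"uske, S. Peitz, F. Philipp, M. Schaller, K. Worthmann, Finite-data error bounds for Koopman-based prediction and control, arXiv:2108.07102.

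\bibitem{peitz} S. Peitz, S. E. Otto, C. W. Rowley, Data-driven model predictive control using interpolated Koopman generators, arXiv:2003.07094.

\bibitem{qin} T. Qin, Z. Chen, J. D. Jakeman, D. Xiu, Data-driven learning of nonautonomous systems, \textit{SIAM J. Sci. Comput.} 43 (2021), A1607--A1624; arXiv:2006.02392.

\bibitem{zenner} D. Zenner, A. Rupp, T. Schuster, Quantitative approximation for Fourier neural operators in controlled ordinary differential equations, arXiv:2611.20883.

\end{thebibliography}

\end{document}
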